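# Exact List Privacy Under Function Recoverability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user must answer a query so that a given function of its data is reported correctly with probability at least $\rho$. It wishes to maximize the probability that the data lies outside a list of size $l$ compiled by the querier. Nageswaran and Narayan bounded this maximum from above, showed their bound to be tight for binary-valued functions, and conjectured that it is always tight. We determine the maximum exactly for every function, data distribution, list size and $\rho$, and attain it by an explicit add-noise query response. The conjecture is false: for all $k\ge3$, $l\ge2$ and $1/k<\rho<1$, it fails for some $k$-valued function. We also find the exact worst-case error of the conjectured formula for each $k$ and $l$. It overstates privacy by a factor of up to $2-2/\min\{k,l+1\}$, and additively by up to $1/12$.

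## I. Introduction

A user holds data that is modeled as a random variable on a finite set, with a publicly known probability mass function (pmf). A querier is entitled to a function of this data, and receives a randomized response that must equal the function value with probability at least $\rho$. The querier then draws up a list of $l$ candidates for the data itself. The probability that the best such list misses the data is the *list privacy* of the response.

For instance, a patient may have to report the broad category of a diagnosis to an insurer. The insurer need not identify the diagnosis to cause harm, since a short list of possibilities can be checked one by one. The patient thus wants the report to be accurate enough while every short list remains unreliable.

This problem is due to Nageswaran and Narayan [1], who had earlier solved the case $l=1$ [2]. They proved a general upper bound on list privacy and showed it to be tight for binary-valued functions. They conjectured that it is tight for all functions, and asked which responses are optimal and whether add-noise responses suffice. We know of no later progress on these questions.

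Our contributions are the following. Theorem 1 characterizes maximum list privacy in all cases, through a converse that strengthens the one in [1]. Theorem 2 gives an explicit add-noise response that meets this converse. Theorem 3 refutes the conjecture and determines the worst-case multiplicative and additive errors of the bound in [1]. Corollary 4 identifies the largest $\rho$ that costs no privacy at all.

The success probability of a list is the multiple-try vulnerability of quantitative information flow [3]. It is well known that mechanism design against a Bayesian adversary can be treated as a linear program or a zero-sum game [4], [5], and our work consists in solving this particular game. We borrow three further ingredients. Randomized lists are described by their inclusion probabilities, as in [6, Lemma 2]. The sum of the $l$ largest entries of a vector is handled by a standard threshold formula [7]. Our response spreads its errors in proportion to fixed weights, a form introduced for $l=1$ in [2, Eq. (17)]; the new element is the choice of weights.

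Other related works impose different constraints. Channels that minimize leakage under a cap on the preimage size of each output are constructed in [8]. Lists serve as an asymptotic measure of secrecy for the Shannon cipher system in [9].

Section II sets up the model and recalls the bound of [1]. Section III states and proves our results, and Section IV discusses what remains open.

## II. Preliminaries

We adopt the model and notation of [1]. The data $X$ has pmf $P_X>0$ on a set $\mathcal X$ of size $r$. We are given a mapping $f:\mathcal X\to\mathcal Z=\{0,\dots,k-1\}$, $2\le k\le r$, and a list size $1\le l<r$.

**Definition 1.** For $0\le\rho\le1$, a *$\rho$-recoverable query response* ($\rho$-QR) is a stochastic matrix $W:\mathcal X\to\mathcal Z$ with $W(f(x)|x)\ge\rho$ for all $x$. Its output is denoted by $F(X)$. It is an *add-noise* $\rho$-QR if $W(\cdot|x)$ depends on $x$ only through $f(x)$. Equivalently, $F(X)=f(X)+N \bmod k$, with $N$ conditionally independent of $X$ given $f(X)$.

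**Definition 2.** The *list privacy* of $W$ is $\pi^{(l)}_\rho(W)=\min_g P(X\notin g(F(X)))$, where $g$ ranges over maps from $\mathcal Z$ to $l$-element subsets of $\mathcal X$. Its maximum over all $\rho$-QRs is the *list $\rho$-privacy* $\pi^{(l)}(\rho)$.

Let $\mathrm{top}_l(y)$ be the sum of the $l$ largest entries of a nonnegative vector $y=(y_x)_{x\in\mathcal X}$. Optimizing the list separately for each response gives

$$1-\pi_\rho^{(l)}(W)=\sum_{z\in\mathcal Z}\mathrm{top}_l\big(P_X(\cdot)W(z|\cdot)\big).\tag{1}$$

For every $\nu\in[0,1]^{\mathcal X}$ with $\sum_x\nu_x\le l$, and every $\tau\ge0$,

$$\sum_x\nu_xy_x\ \le\ \mathrm{top}_l(y)\ \le\ l\tau+\sum_x(y_x-\tau)^+.\tag{2}$$

Indeed, the left side is at most the right side because $\nu_xy_x\le\nu_x\tau+(y_x-\tau)^+$. The left side equals $\mathrm{top}_l(y)$ when $\nu$ indicates the $l$ largest entries, and the right side does so when $\tau$ is the $l$th largest entry.

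For $A\subseteq\mathcal X$, let $[A]_t$ consist of the $\min\{t,|A|\}$ most probable elements of $A$, and put $L_l^*=[\mathcal X]_l$. The upper bound of [1, Theorem 1] is

$$\pi^{(l)}(\rho)\le\pi_u^{(l)}(\rho)\triangleq1-\max_{\Lambda\subset\mathcal X:\,|\Lambda|\le l}\Big[P_X(\Lambda)+\rho\sum_{i\in\mathcal Z}P_X\big([f^{-1}(i)\setminus\Lambda]_{l-|\Lambda|}\big)\Big].\tag{3}$$

*Remark:* By [1], [2], equality holds in (3) if $k=2$, $l=1$, $\rho\le1/k$ or $\rho=1$. We shall see that these are the only values of $(k,l,\rho)$ for which equality holds for all $P_X$ and $f$.

## III. List $\rho$-Privacy

The bound (3) comes from the following querier. Whatever the response, it lists the $a_i$ most probable elements of $f^{-1}(i)$ for each $i$. On response $z$, it adds the next $t$ elements of $f^{-1}(z)$.

Against a fixed $W$, the querier has no need to randomize. A converse, however, uses one strategy against all $W$, and there randomization helps. Its effect is to let $a_i$ and $t$ take fractional values. This turns out to be all that is missing from (3).

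Let $x_{i,1},x_{i,2},\dots$ be the elements of $f^{-1}(i)$, with probabilities $p_{i,1}\ge p_{i,2}\ge\cdots$. Set $p_{i,j}=0$ for $j>|f^{-1}(i)|$. For real $s\ge0$, define

$$\omega_j(s)=\min\{1,(s-j+1)^+\},\qquad \Phi_i(s)=\sum_{j\ge1}\omega_j(s)\,p_{i,j}.$$

Thus $\Phi_i$ interpolates linearly between the values $P_X([f^{-1}(i)]_s)$ at integers $s$. It is concave and nondecreasing, with right derivative $p_{i,\lfloor s\rfloor+1}$ and, for $s>0$, left derivative $p_{i,\lceil s\rceil}$. Let

$$\mathcal D=\Big\{(a,t)\in\mathbb R_+^k\times\mathbb R_+:\ t+\sum_ia_i=l\Big\},$$

$$J(a,t)=\sum_{i\in\mathcal Z}\big[(1-\rho)\Phi_i(a_i)+\rho\,\Phi_i(a_i+t)\big],\qquad G(t)=\max_{a:\,(a,t)\in\mathcal D}J(a,t).$$

Finally, let $\mathcal T$ be the set of fractions in $[0,l]$ with denominator at most $k-1$.

**Theorem 1.** *For every $P_X$, $f$, $l$ and $0\le\rho\le1$,*

$$\pi^{(l)}(\rho)=1-\max_{0\le t\le l}G(t)=1-\max_{t\in\mathcal T}G(t).\tag{4}$$

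*Remarks:*

(i) The set $\mathcal T$ has at most $lk^2$ elements. For each of them, $G(t)$ and a maximizing $a$ are found by one sort; see Lemma 5(i).

(ii) Restricting $t$ to integers in (4) gives exactly $\pi_u^{(l)}(\rho)$, by Lemma 5(ii). Integers suffice when $k=2$ or $l=1$, by Lemma 5(iii). Hence (4) contains the formulas of [1, Theorem 2] and [2, Theorem 2].

We turn to the optimal response. With a point $(a,t)\in\mathcal D$, associate the one-sided slopes

$$\alpha_i^-=\rho\,p_{i,\lfloor a_i+t\rfloor+1},\quad \alpha_i^+=\rho\,p_{i,\lceil a_i+t\rceil},\quad \beta_i^-=(1-\rho)p_{i,\lfloor a_i\rfloor+1},\quad \beta_i^+=(1-\rho)p_{i,\lceil a_i\rceil},$$

where $\alpha_i^+=\infty$ if $a_i+t=0$, and $\beta_i^+=\infty$ if $a_i=0$. Put

$$\lambda=\max\Bigg\{\sum_i\alpha_i^-,\ \ \max_i(\alpha_i^-+\beta_i^-),\ \ \max_{S\subseteq\mathcal Z:\,|S|\ge2}\frac{\sum_{i\in S}\beta_i^--\sum_{i\notin S}\alpha_i^+}{|S|-1}\Bigg\}.\tag{5}$$

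Let $\theta_i^-=\max\{\alpha_i^-,\lambda-\beta_i^+\}$ and $\theta_i^+=\min\{\alpha_i^+,\lambda-\beta_i^-\}$. With the convention $0/0=0$, define the weights

$$\theta_i=\theta_i^-+\frac{\lambda-\sum_j\theta_j^-}{\sum_j(\theta_j^+-\theta_j^-)}\,(\theta_i^+-\theta_i^-),\qquad i\in\mathcal Z.\tag{6}$$

**Theorem 2.** *List $\rho$-privacy is always achieved by an add-noise $\rho$-QR. For $\rho\le1/k$, the response $W\equiv1/k$ is optimal. For $\rho\ge1/k$, let $\theta$ be given by (5), (6) at any maximizer $(a,t)$ of $J$ on $\mathcal D$. Then an optimal response is*

$$W_\theta(z|x)=\begin{cases}\rho,&z=f(x),\\[4pt](1-\rho)\dfrac{\theta_z}{\sum_{j\ne f(x)}\theta_j},&z\ne f(x),\end{cases}\tag{7}$$

*where the fraction is read as $1/(k-1)$ if its denominator vanishes.*

*Remarks:*

(i) For a given $|S|$, the last maximum in (5) is attained by the indices with the largest values of $\alpha_i^++\beta_i^-$. So $W_\theta$, too, is computed by sorting.

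(ii) For $k=2$, (7) flips $f(X)$ with probability $1-\rho$, regardless of $P_X$ and $l$.

**Theorem 3.** *Fix $k\ge3$ and $l\ge2$, and let $h=\min\{k,l+1\}$.*

*(i) If $P_X$ is uniform on $l+k-2$ points and $f$ is onto, then $\pi^{(l)}(\rho)<\pi_u^{(l)}(\rho)$ for all $1/k<\rho<1$.*

*(ii) For every $P_X$, $f$ and $\rho$,*

$$\pi_u^{(l)}(\rho)\le\Big(2-\frac2h\Big)\pi^{(l)}(\rho).\tag{8}$$

*The factor is best possible for each $1/2\le\rho<1$.*

*(iii) With $c$ and $d$ ranging over integers,*

$$\sup_{\mathcal X,P_X,f,\rho}\big[\pi_u^{(l)}(\rho)-\pi^{(l)}(\rho)\big]=\max_{\substack{1\le c\le l-1,\ d\ge1\\ c+d\le k-1}}\ \frac{cd}{(l+d)(c+d)(d+1)}\ \le\ \frac1{12}.\tag{9}$$

*Example:* Let $P_X$ be uniform on $r=l+d$ points, where $1\le d\le k-2$, and let $f$ be onto. With $r_i=|f^{-1}(i)|\ge1$, we have $\Phi_i(s)=\min\{s,r_i\}/r$. Since $\sum_i(r_i-a_i)=d+t$ on $\mathcal D$,

$$\begin{aligned}r\big(1-J(a,t)\big)&=\sum_i\big[(1-\rho)(r_i-a_i)^++\rho(r_i-a_i-t)^+\big]\\&\ge(1-\rho)(d+t)+\rho\big(d-(k-1)t\big)^+.\end{aligned}$$

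For $0\le t\le1$, the choice $a_i=r_i-(d+t)/k$ gives equality. The last expression is affine in $t$ up to $t=d/(k-1)<1$, and is nondecreasing thereafter. Theorem 1 and Lemma 5(ii) therefore give

$$\pi^{(l)}(\rho)=\frac dr\min\Big\{1,\frac{k(1-\rho)}{k-1}\Big\},\qquad\pi_u^{(l)}(\rho)=\frac1r\min\{d,(d+1)(1-\rho)\}.\tag{10}$$

For $r=k=3$, $l=2$ and $\rho=1/2$, these values are $1/4$ and $1/3$. Here the failure of the conjecture can be seen directly. Taking $f$ to be the identity, a querier who lists the response and one of the other two symbols, chosen by a fair coin, errs with probability at most $1/4$. ∎

The next result says how much recoverability comes free. Let $a_i^*=|L_l^*\cap f^{-1}(i)|$, $v_i=p_{i,a_i^*+1}$ and $v=\max_iv_i$. For $i\in f(L_l^*)$, let $u_i=p_{i,a_i^*}$, and note that $u_i\ge v>0$.

**Corollary 4.** *We have $\pi^{(l)}(\rho)=1-P_X(L_l^*)$ if and only if*

$$\rho\le\rho_c\triangleq\min_{\emptyset\ne S\subseteq f(L_l^*)}\frac{\sum_{i\in S}u_i-(|S|-1)v}{\sum_{i\in S}u_i+\sum_{i\notin S}v_i}.\tag{11}$$

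For $l=1$, this is the threshold in [2, Eq. (16)].

Our proofs rest on the following lemma, which is established in Appendix A.

**Lemma 5.** *(Properties of $J$ and $G$)*

*(i) Let $q\ge1$ and $qt$ be integers, $0\le t\le l$. Then $G(t)-\rho\sum_i\Phi_i(t)$ equals $1/q$ times the sum of the $q(l-t)$ largest of the numbers*

$$(1-\rho)p_{i,\lceil j/q\rceil}+\rho\,p_{i,\lceil t+j/q\rceil},\qquad i\in\mathcal Z,\ 1\le j\le ql.$$

*A maximizing $a$ is obtained by letting $qa_i$ count the selected numbers with first index $i$.*

*(ii) $\pi_u^{(l)}(\rho)=1-\max_{t\in\{0,1,\dots,l\}}G(t)$.*

*(iii) There is a maximizer $(a,t)$ of $J$ on $\mathcal D$ for which either $t$ is an integer, or*

$$t=n+1-\gamma,\qquad a_i=b_i+\gamma\,\mathbb 1(i\in S),\qquad\gamma=\frac c{m-1}.\tag{12}$$

*Here $S\subseteq\mathcal Z$ has size $m$, and $n,b_i,c$ are nonnegative integers with $1\le c\le m-2$ and $\sum_ib_i+n+c+1=l$.*

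*(iv) If $\rho\ge1/k$ and $(a,t)$ is any maximizer of $J$ on $\mathcal D$, then $\lambda$ and $\theta$ in (5), (6) satisfy*

$$\alpha_i^-\le\theta_i\le\alpha_i^+,\qquad\beta_i^-\le\lambda-\theta_i\le\beta_i^+\quad(i\in\mathcal Z),\qquad\sum_i\theta_i=\lambda.\tag{13}$$

*Proof of Theorems 1 and 2:*

We first prove the converse, then show that any solution of (13) yields a matching response, and finally combine the two.

*Step 1:* Fix $(a,t)\in\mathcal D$ and a $\rho$-QR $W$. For each response $z$, define

$$\nu^z(x_{i,j})=\omega_j\big(a_i+t\,\mathbb 1(i=z)\big).$$

These numbers lie in $[0,1]$, and their sum over $\mathcal X$ is at most $t+\sum_ia_i=l$. By (1) and the left inequality in (2),

$$1-\pi_\rho^{(l)}(W)\ge\sum_{i}\sum_{j\le|f^{-1}(i)|}p_{i,j}\Big[\omega_j(a_i)+W(i|x_{i,j})\big(\omega_j(a_i+t)-\omega_j(a_i)\big)\Big]\ge J(a,t).$$

The last inequality holds because $\omega_j$ is nondecreasing and $W(i|x_{i,j})\ge\rho$. Hence

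$$1-\pi^{(l)}(\rho)\ge\max_{\mathcal D}J.\tag{14}$$

*Step 2:* Let $(a,t)\in\mathcal D$, and let $(\lambda,\theta)$ be any solution of (13) at this point. In particular, $\theta\ge0$. We claim that

$$1-\pi_\rho^{(l)}(W_\theta)\le J(a,t).\tag{15}$$

Let $f(x)=i$. For $z\ne i$, write $W_\theta(z|x)=(1-\rho)Q_z$, where $Q$ is a pmf on $\mathcal Z\setminus\{i\}$. Then $\theta_z=(\lambda-\theta_i)Q_z$, including when $\lambda=\theta_i$. Consequently,

$$\sum_{z\ne i}\big(P_X(x)W_\theta(z|x)-\theta_z\big)^+=\big((1-\rho)P_X(x)-(\lambda-\theta_i)\big)^+.$$

Applying the right inequality in (2), with $\tau=\theta_z$, to the $z$th term of (1), we get

$$1-\pi^{(l)}_\rho(W_\theta)\le l\lambda+\sum_{i,j}(\rho p_{i,j}-\theta_i)^++\sum_{i,j}\big((1-\rho)p_{i,j}-(\lambda-\theta_i)\big)^+.\tag{16}$$

If $\omega_j(a_i+t)>0$, then $j\le\lceil a_i+t\rceil$, so $\rho p_{i,j}\ge\alpha_i^+\ge\theta_i$. If $\omega_j(a_i+t)<1$, then $j\ge\lfloor a_i+t\rfloor+1$, so $\rho p_{i,j}\le\alpha_i^-\le\theta_i$. Therefore

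$$\sum_j(\rho p_{i,j}-\theta_i)^+=\sum_j\omega_j(a_i+t)(\rho p_{i,j}-\theta_i)=\rho\,\Phi_i(a_i+t)-\theta_i(a_i+t).$$

The same argument with $\beta_i^\pm$ gives

$$\sum_j\big((1-\rho)p_{i,j}-(\lambda-\theta_i)\big)^+=(1-\rho)\Phi_i(a_i)-(\lambda-\theta_i)a_i.$$

The right side of (16) thus equals $J(a,t)+\lambda(l-t-\sum_ia_i)=J(a,t)$, which proves (15).

*Step 3:* For $\rho\ge1/k$, Lemma 5(iv) lets us apply (15) at a maximizer of $J$. Then (14) is an equality and $W_\theta$ is optimal.

For $\rho\le1/k$, the matrix $W\equiv1/k$ is a $\rho$-QR for which (1) equals $P_X(L_l^*)=G(0)$. Again (14) is an equality, and this $W$ is optimal.

Both responses are add-noise. Lastly, the maximizer in Lemma 5(iii) has $t\in\mathcal T$, which gives the second equality in (4). ∎

*Proof of Theorem 3:*

Part (i) follows from (10) with $d=k-2$, because $k(1-\rho)<k-1$ and $dk/(k-1)<d+1$.

For the upper bounds in (ii) and (iii), write $\pi=\pi^{(l)}(\rho)$, $V=1-\pi$ and $\Delta=\pi_u^{(l)}(\rho)-\pi$. We may assume $\Delta>0$. By Lemma 5(ii),

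$$\Delta\le V-G(t')\qquad\text{for every integer }0\le t'\le l.\tag{17}$$

In particular $V>G(0)$, so $\rho>1/k$. Also, no maximizer of $J$ has integer $t$, so there is a maximizer $(a,t)$ of the form (12). Put $d=m-1-c$. The pair $(c,d)$ lies in the range of the maximum in (9).

Let $(\lambda,\theta)$ solve (13) at $(a,t)$. For $i\in S$, the number $a_i$ is not an integer, so $\beta_i^-=\beta_i^+$. For $i\notin S$, the number $a_i+t$ is not an integer, so $\alpha_i^-=\alpha_i^+$. Moreover, $\lceil a_i+t\rceil=b_i+n+1$ for every $i$. Hence

$$(1-\rho)p_{i,b_i+1}=\lambda-\theta_i\quad(i\in S),\qquad\rho\,p_{i,b_i+n+1}=\theta_i+e_i\quad(i\in\mathcal Z),\tag{18}$$

where $e_i\ge0$ for all $i$, and $e_i=0$ for $i\notin S$. Set $E=\sum_ie_i$ and $\sigma=\sum_{i\notin S}\theta_i$, so that

$$\sum_{i\in S}(\lambda-\theta_i)=(m-1)\lambda+\sigma.$$

The four steps below bound $\pi$ from below, round $t$ up, round $t$ down, and show that the resulting bounds are sharp.

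*Step 1:* Since $\Phi_i\le P_X(f^{-1}(i))$, (18) gives

$$1\ge\sum_i\big[(1-\rho)\Phi_i(\lceil a_i\rceil)+\rho\,\Phi_i(a_i+t)\big]=V+(1-\gamma)\sum_{i\in S}(\lambda-\theta_i).$$

As $(1-\gamma)(m-1)=d$, it follows that

$$\pi\ge d\lambda.\tag{19}$$

*Step 2:* Let $a_i'=b_i+(c/m)\mathbb 1(i\in S)$, so that $(a',n+1)\in\mathcal D$. For $i\in S$, we have $a_i'=a_i-\gamma/m$ and $a_i'+n+1\ge a_i+t$. For $i\notin S$, we have $a_i'=a_i$ and $a_i'+n+1=a_i+t+\gamma$. By (18),

$$G(n+1)\ge J(a',n+1)\ge V-\frac\gamma m\big((m-1)\lambda+\sigma\big)+\gamma\sigma\ge V-\frac{c\lambda}m.$$

Then (17) yields

$$\Delta\le c\lambda/m.\tag{20}$$

We have $d\ge1$, $m\ge c+2$ and $c+2\le h$. So (19) and (20) give

$$\Delta\le\frac c{md}\,\pi\le\frac c{c+2}\,\pi\le\Big(1-\frac2h\Big)\pi,$$

which is (8).

*Step 3:* Let

$$g_{i,j}=(1-\rho)p_{i,j}+\rho\,p_{i,j+n},\qquad I=\{(i,j):i\in\mathcal Z,\ 1\le j\le\lceil a_i\rceil\}.$$

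Then $|I|=\sum_ib_i+m=l-n+d$. On $I$, we have $g_{i,j}\ge\beta_i^++\alpha_i^+\ge\lambda$. By (18), $g_{i,b_i+1}=\lambda+e_i$ for $i\in S$.

Put $R=\rho\sum_i\Phi_i(n)$ and $\Gamma=\sum_I(g_{i,j}-\lambda)$. Expanding $V=J(a,t)$ by means of (18),

$$\begin{aligned}V&=R+\sum_i\sum_{j\le b_i}g_{i,j}+\sum_{i\in S}\big[\gamma(\lambda-\theta_i)+\theta_i+e_i\big]+(1-\gamma)\sigma\\&=R+\sum_i\sum_{j\le b_i}g_{i,j}+(c+1)\lambda+E\\&=R+(l-n)\lambda+\Gamma.\end{aligned}\tag{21}$$

For every $d$-element set $D\subseteq I$, Lemma 5(i) with $q=1$ gives $G(n)\ge R+\sum_{I\setminus D}g_{i,j}$. By (17) and (21),

$$\Delta\le\sum_{(i,j)\in D}(g_{i,j}-\lambda).$$

Averaging over all such $D$ gives $\Gamma\ge(l-n+d)\Delta/d$. Choosing $D\subseteq\{(i,b_i+1):i\in S\}$ gives $E\ge\Delta$, and hence

$$R\ge n\rho\sum_ip_{i,b_i+n+1}=n(\lambda+E)\ge n\lambda+n\Delta/d.$$

Substituting both bounds in (21), we get $V\ge l\lambda+(l+d)\Delta/d$. Now add (19) and use (20):

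$$1=V+\pi\ge(l+d)\Big(\lambda+\frac\Delta d\Big)\ge(l+d)\Big(\frac mc+\frac1d\Big)\Delta=\frac{(l+d)(c+d)(d+1)}{cd}\,\Delta.$$

Thus the supremum in (9) is at most the stated maximum.

To bound that maximum, note that $l+d\ge c+d+1$. A term with $d=1$ is at most $c/(2(c+1)(c+2))$, which is at most $1/12$ because $(c-1)(c-2)\ge0$. A term with $d\ge2$ is at most $1/(4(d+1))\le1/12$, because $(c+d)^2\ge4cd$.

*Step 4:* For sharpness, it suffices to give instances in which $f$ takes $m\le k$ values. Indeed, if $m<k$, multiply the pmf by $1-\epsilon$ and add $k-m$ points of total probability $\epsilon$, each with its own new function value. The new $G$ lies between $(1-\epsilon)G$ and $(1-\epsilon)G+\epsilon$. So both $\pi^{(l)}(\rho)$ and $\pi_u^{(l)}(\rho)$ tend to their original values as $\epsilon\to0$.

For (ii), take the Example with $h$ function values and $d=1$. For $1/2\le\rho<1$, (10) gives $\pi_u^{(l)}(\rho)/\pi^{(l)}(\rho)=2(h-1)/h$.

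For (iii), given $(c,d)$, take the Example with $m=c+d+1\le l+d$ function values and $\rho=1/(d+1)$. By (10), the gap is

$$\frac d{l+d}\Big(1-\frac{md}{(m-1)(d+1)}\Big)=\frac{cd}{(l+d)(c+d)(d+1)}.\qquad∎$$

*Proof of Corollary 4:*

With $\xi=\sum_{i\in S}(u_i-v)\ge0$, the ratio in (11) is at least $(v+\xi)/(kv+\xi)\ge1/k$. So both conditions of the corollary hold when $\rho<1/k$, and we assume $\rho\ge1/k$.

We have $J(a^*,0)=P_X(L_l^*)$. By Theorem 1, Lemma 5(iv) and (15), the equality $\pi^{(l)}(\rho)=1-P_X(L_l^*)$ holds exactly when (13) is solvable at $(a^*,0)$. At this point, $\alpha_i^-=\rho v_i$ and $\beta_i^-=(1-\rho)v_i$. The upper slopes are $\alpha_i^+=\rho u_i$ and $\beta_i^+=(1-\rho)u_i$ for $i\in f(L_l^*)$, and are infinite otherwise. The condition $\rho\le\rho_c$ reads

$$(|S|-1)v+\rho\sum_{i\notin S}v_i\le(1-\rho)\sum_{i\in S}u_i,\qquad\emptyset\ne S\subseteq f(L_l^*).\tag{22}$$

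Any solution of (13) has $\lambda\ge v$ and

$$\lambda=\sum_i\theta_i\ge\sum_{i\in S}\big(\lambda-(1-\rho)u_i\big)+\rho\sum_{i\notin S}v_i.$$

These imply (22).

Conversely, assume (22). Put $w_i=(1-\rho)u_i+\rho v_i$ for $i\in f(L_l^*)$, and $\lambda=\max\{v,\min_iw_i\}$. Then $v\le\lambda\le\min_iu_i$. Let $S=\{i\in f(L_l^*):w_i\le v\}$ if this set is nonempty. Otherwise, let $S$ consist of one minimizer of $w_i$. In both cases, $w_i\le\lambda$ on $S$, $w_i\ge\lambda$ on $f(L_l^*)\setminus S$, and $(|S|-1)\lambda=(|S|-1)v$. It follows that each of the vectors

$$\theta_i'=\begin{cases}\lambda-(1-\rho)u_i,&i\in S,\\ \rho v_i,&i\notin S,\end{cases}\qquad\text{and}\qquad\theta_i''=\rho\lambda$$

satisfies the inequalities in (13). By (22), $\sum_i\theta_i'\le\lambda$, while $\sum_i\theta_i''=k\rho\lambda\ge\lambda$. A suitable convex combination of them solves (13). ∎

*Remark:* Unlike in the binary case, the optimal response must in general depend on $l$. Let $P_X$ be uniform on $\{0,\dots,4\}$, with $f^{-1}(0)=\{0,1\}$, $f^{-1}(1)=\{2,3\}$ and $f^{-1}(2)=\{4\}$, and let $1/2\le\rho<1$. It is shown at the end of [1, Section III] that $\pi^{(2)}(\rho)=1-\rho$.

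For any $x\le3$, using the lists $\{0,1\}$, $\{2,3\}$, $\{4,x\}$ on responses $0,1,2$ succeeds with probability at least $\rho+W(2|x)/5$. So every $W$ that is optimal for $l=2$ has $W(2|x)=0$ for $x\le3$. Against such a $W$, a querier with $l=4$ can omit the symbol $4$ on responses $0$ and $1$, and the symbol $0$ on response $2$. Its error probability is at most $(1-\rho)/5$, whereas $\pi^{(4)}(\rho)=3(1-\rho)/10$ by (10).

## IV. Discussion

Theorems 1–3 answer the questions raised in [1, Section IV]. The bound $\pi_u^{(l)}(\rho)$ is not tight in general. It uses lists of the right shape, but their two parts must be allowed fractional sizes, and the cost of insisting on integers is given by (8) and (9). Add-noise responses always suffice. The breakpoints of $\pi_u^{(l)}$ are not needed to construct them, since for every $\rho\ge1/k$ the user can report the true function value with probability exactly $\rho$.

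By the last remark, a user who does not know $l$ cannot always act optimally. How small can the resulting loss be made, simultaneously for all list sizes? Also, what is the list privacy of several independent responses, a setting examined for $l=1$ in [2]? The success probability of a fixed querier strategy is then no longer jointly linear in the user's matrices, and our duality argument does not apply directly. We leave both questions open.

## Appendix A: Proof of Lemma 5

(i) We have

$$J(a,t)=\rho\sum_i\Phi_i(t)+\sum_i\int_0^{a_i}\big[(1-\rho)p_{i,\lceil s\rceil}+\rho\,p_{i,\lceil s+t\rceil}\big]\,ds.$$

The $i$th integrand is constant on each interval $((j-1)/q,j/q]$, where it equals the listed number with index $(i,j)$. The ranges of integration have total length $l-t$. So the sum of the integrals is at most $1/q$ times the sum of the $q(l-t)$ largest listed numbers. Each integrand is nonincreasing, so for each $i$ the selected numbers can be taken to form an initial segment in $j$. The stated $a$ then attains the bound.

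(ii) Put $\Lambda_i=\Lambda\cap f^{-1}(i)$. The bracket in (3) equals

$$\sum_i\Big[(1-\rho)P_X(\Lambda_i)+\rho\,P_X\big(\Lambda_i\cup[f^{-1}(i)\setminus\Lambda]_{l-|\Lambda|}\big)\Big].$$

This is at most $J(a,t)$ for $a_i=|\Lambda_i|$ and $t=l-|\Lambda|$.

Conversely, for an integer $t$, part (i) provides an integer vector $a$ with $J(a,t)=G(t)$. The set $\Lambda=\bigcup_i[f^{-1}(i)]_{a_i}$ satisfies $l-|\Lambda|\ge t$, and for it the displayed sum is at least $J(a,t)$.

(iii) Cut $\mathcal D$ along all hyperplanes on which one of $t$, $a_i$, $a_i+t$ is an integer. The function $J$ is affine on each of the resulting finitely many polytopes, so it is maximized at a vertex $(a,t)$ of one of them.

Suppose that $t$ is not an integer. The vertex is determined by the equation $t+\sum_ia_i=l$ and $k$ further equations, these $k+1$ being linearly independent. Each further equation sets some $a_i$ or $a_i+t$ equal to an integer. For a given $i$, these two numbers cannot both be integers. Hence exactly one of them is an integer for every $i$.

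Let $S$ be the set of $i$ for which $a_i+t$ is an integer, and let $m=|S|$. Write $t=n+1-\gamma$ with $n=\lfloor t\rfloor$ and $0<\gamma<1$, and let $b_i=\lfloor a_i\rfloor$. Then $a_i=b_i+\gamma\mathbb 1(i\in S)$, and

$$c\triangleq(m-1)\gamma=l-1-n-\sum_ib_i$$

is an integer. This rules out $m=0$. If $m=1$, the $k$ further equations add up to $t+\sum_ia_i=l$, contradicting independence. So $m\ge2$ and $0<c<m-1$, as required.

(iv) We first show that (13) has a solution. Consider maximizing

$$H(a',s')=\sum_i\big[(1-\rho)\Phi_i(a_i')+\rho\,\Phi_i(s_i')\big]$$

over $a',s'\in\mathbb R_+^k$, subject to

$$s_i'+\sum_{j\ne i}a_j'\le l,\qquad i\in\mathcal Z.\tag{23}$$

We claim that $a'=a$, $s_i'=a_i+t$ is optimal. Given a feasible pair, we may increase each $s_i'$ until (23) is tight, without decreasing $H$. Then $s_i'=a_i'+t'$ for all $i$, where $t'=l-\sum_ja_j'$.

If $t'\ge0$, then $H(a',s')=J(a',t')\le J(a,t)$. If $t'<0$, the nonnegative numbers $(1-\rho)a_i'+\rho s_i'$ have sum $l+(k\rho-1)t'\le l$. By concavity and monotonicity,

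$$H(a',s')\le\sum_i\Phi_i\big((1-\rho)a_i'+\rho s_i'\big)\le G(0)\le J(a,t).$$

This proves the claim.

The function $H$ is concave, and the linear constraints (23) hold strictly at small positive vectors. By the Kuhn–Tucker theorem [10, Theorems 28.2 and 28.3], there are multipliers $\theta_i^\circ\ge0$ such that the optimal pair maximizes the Lagrangian over all of $\mathbb R_+^{2k}$. With $\lambda^\circ=\sum_i\theta_i^\circ$, the Lagrangian is

$$l\lambda^\circ+\sum_i\big[\rho\,\Phi_i(s_i')-\theta_i^\circ s_i'\big]+\sum_i\big[(1-\rho)\Phi_i(a_i')-(\lambda^\circ-\theta_i^\circ)a_i'\big].$$

Each bracket is maximized separately, and the conditions on its one-sided derivatives are the inequalities in (13). Thus $(\lambda^\circ,\theta^\circ)$ solves (13).

It remains to verify the explicit choice (5), (6). Each of the three terms in (5) is at most $\lambda^\circ$. This is immediate from (13) for the first two, and for the third it follows from

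$$\sum_{i\in S}\beta_i^--\sum_{i\notin S}\alpha_i^+\le\sum_{i\in S}(\lambda^\circ-\theta_i^\circ)-\sum_{i\notin S}\theta_i^\circ=(|S|-1)\lambda^\circ.$$

Hence $\alpha_i^-+\beta_i^-\le\lambda\le\lambda^\circ\le\alpha_i^++\beta_i^+$ for all $i$. Together with $\alpha_i^-\le\alpha_i^+$ and $\beta_i^-\le\beta_i^+$, this gives $\theta_i^-\le\theta_i^+$.

For some $S\subseteq\mathcal Z$,

$$\sum_i\theta_i^-=\sum_{i\in S}(\lambda-\beta_i^+)+\sum_{i\notin S}\alpha_i^-.$$

If $S=\emptyset$, this is at most $\lambda$ by (5). Otherwise, by (13) for $(\lambda^\circ,\theta^\circ)$, it is at most $\lambda^\circ+|S|(\lambda-\lambda^\circ)\le\lambda$.

Similarly, for some $S\subseteq\mathcal Z$,

$$\sum_i\theta_i^+=\sum_{i\in S}(\lambda-\beta_i^-)+\sum_{i\notin S}\alpha_i^+.$$

If $|S|\ge2$, this is at least $\lambda$ by (5). Otherwise, it is at least $\lambda^\circ+|S|(\lambda-\lambda^\circ)\ge\lambda$.

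Therefore $\sum_i\theta_i^-\le\lambda\le\sum_i\theta_i^+$. So (6) is well defined, with $\theta_i^-\le\theta_i\le\theta_i^+$ and $\sum_i\theta_i=\lambda$. This is (13). ∎
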